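\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\bP{{\bf P}}
\def\bE{{\bf E}}
\def\one{{\mathbb I}}
\def\N{{\mathbb N}}
\def\cM{{\mathcal M}}
\def\cX{{\mathcal X}}
\def\uU{\underline U}
\def\uV{\underline V}
\def\eps{\varepsilon}
\DeclareMathOperator{\Eff}{Eff}

\title{The price of unspecified distributions\\ in the single disorder problem with monotone likelihood ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent observations change their distribution at a geometric time with rate $q$, and we want to stop within $d$ steps of the change. We know only that the distributions are continuous and that their likelihood ratio is nondecreasing. What fraction of the success probability of a fully informed observer can be guaranteed? For $d=0$ we find it exactly, and it tends to $0.281\ldots$ as $q\to0$. For fixed $d\ge1$ it is asymptotic to $(d+1)!\,(d\log L/L)^d$, where $L=\log(1/q)$. If the rate is only known to lie in $[q,1/2]$, it is asymptotic to $(d+1)!\,((d+1)\log L/L)^{d+1}$, again for fixed $d\geq 1$. Rules based on sequential ranks attain these values. For Markov observations with known rate, known pre-change kernel and a monotone likelihood ratio in each state, the worst case is $q^{1/2+o(1)}$.
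\end{abstract}

\section{Introduction}

The Bayesian disorder problem was first solved by Shiryaev \cite{Shi}. Bojdecki \cite{Boj} proposed to judge a stopping time $\tau$ by the probability $\bP(|\theta-\tau|\le d)$ of landing near the disorder moment $\theta$. This suits monitoring tasks in which a late alarm is as useless as a false one. Sarnowski and Szajowski \cite{SS} studied the criterion for Markov sequences with unspecified distributions. In their model the pair of laws before and after the change is drawn from a finite list, and the rate of the disorder may depend on the pair. They characterize the Bayes rule by an optimal stopping problem.

Several other exact solutions are known. Pollak and Krieger \cite{PK} treat immediate detection with a prior on the post-change parameter. Moustakides \cite{Mou} treats immediate detection with two post-change laws, or with unknown parameters of the prior of $\theta$. Tajer and Heydari \cite{TH} allow a longer window when both laws are known. Distribution-free detectors based on sequential ranks are due to Gordon and Pollak \cite{GP} and Vovk \cite{Vov}, among others. Bhattacharyya and Ramdas \cite{BR} show that detectors of this type can have first-order optimal delay. Their delay tends to infinity, so the result does not cover a fixed precision $d$.

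We ask how much is lost by leaving the distributions in \cite{SS} unspecified, when the direction of the change is known. More precisely, the likelihood ratio is assumed to be nondecreasing, while the list of pairs may be arbitrarily long. We look for the largest fraction of the informed observer's success probability that one rule secures for every pair. Let $\theta$ be geometric with rate $q$ and put $L=\log(1/q)$. For independent observations with continuous laws, fixed $d$ and $q\to0$, the answer is asymptotically
\[
0.281\ldots\quad\text{if } d=0,
\qquad\qquad
(d+1)!\Big(\frac{d\log L}{L}\Big)^{d}\quad\text{if } d\ge1 .
\]
Thus a constant fraction can be guaranteed for exact detection, but not when an error of even one step is tolerated. Knowledge of the pre-change law raises the first constant to $1/2$ and leaves the second formula unchanged. For $d\ge1$ we also find the sharp asymptotics when the rate is unspecified. For Markov observations the worst-case fraction is much smaller, about $\sqrt q$.

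The logarithms have a geometric explanation. An informed observer may have to wait until $d+1$ consecutive $p$-values fall into a box of volume about $q$. There are about $L^d$ essentially different boxes of this volume, and for most of them we build a monotone likelihood ratio under which only that box and its coordinate permutations matter. The best response is Fisher's product of $p$-values \cite{Fis}, applied to sequential ranks and corrected for some exceptional boxes. Birnbaum \cite{Bir} showed that no way of combining $p$-values is best for all monotone alternatives. Our result measures the unavoidable loss in a sequential version of that question.

Ratio guarantees for stopping an i.i.d.\ sequence with unknown law were obtained by Correa et al.\ \cite{CDFS} and by Goldenshluger and Zeevi \cite{GZ}. Hill and Krengel \cite{HK} found the logarithmic price of an unknown horizon in the secretary problem. In these works the reward is attached to a single observation, as in our case $d=0$. The rule that turns out to be minimax in that case is known from the discounted secretary problem \cite{RP}; its limiting constant appears also in \cite{Cre}.

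Section~\ref{s:model} describes the model. Section~\ref{s:red} reduces the problem to rewards that are indicators of boxes. The estimator is built in Section~\ref{s:con}, and the theorems are stated and proved in Section~\ref{s:sol}. Three technical lemmata are left to the Appendix.

\section{Description of the model}\label{s:model}

\subsection{Notation}

The precision $d\in\N_0=\{0,1,\ldots\}$ is fixed and $k=d+1$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. For a vector $y$ we write $|y|=\sum_i y_i$. Inequalities between vectors and integer parts are taken coordinatewise. For a sequence $(V_n)$ we put $\uV_n^j=(V_{n-j+1},\ldots,V_n)$.

For $y\in[0,\infty)^j$ define functions on $(0,1)^j$ by
\[
\chi_y(v)=\one\{v_i\le e^{-y_i},\ i=1,\ldots,j\},
\qquad g_y=\sum_{\sigma}\chi_{\sigma y},
\]
where $\sigma$ runs over all $j!$ permutations of coordinates. Let $H$ be the distribution function of a product of $k$ independent uniform variables. Then
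\begin{equation}\label{H}
H(t)=t\sum_{i=0}^{d}\frac{\log^i(1/t)}{i!},\qquad 0<t\le1 .
\end{equation}

\subsection{The change point problem and its efficiency}

A \emph{specification} is a triple $m=(F,G,q)$. Here $F$ is a continuous distribution function, $G\ll F$, the density $dG/dF$ has a nondecreasing version, and $q=1-p\in(0,1)$. Under $\bP_m$ we have $\bP_m(\theta=n)=p^{n-1}q$ for $n\ge1$. Given $\theta$, the observations $X_1,X_2,\ldots$ are independent, with law $F$ for $n<\theta$ and law $G$ for $n\ge\theta$.

A \emph{rule} is a possibly randomized stopping time with values in $\{1,2,\ldots,\infty\}$. For a class $\cM$ of specifications put
\[
W_m(\tau)=\bP_m(|\theta-\tau|\le d),\qquad W_m^*=\sup_\tau W_m(\tau),\qquad
\Eff(\cM)=\sup_\tau\inf_{m\in\cM}\frac{W_m(\tau)}{W_m^*}.
\]
Let $\cM(q_0)$ consist of all specifications with $q=q_0$, and $\cM^+(q_0)$ of all those with $q_0\le q\le1/2$. The subclasses in which $F$ is uniform on $(0,1)$ are denoted by $\cM_0(q_0)$ and $\cM_0^+(q_0)$. They represent a known pre-change law.

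We write $\bP,\bE$ for the measure without disorder, under which all $X_n$ have law $F$. The true $p$-values and the randomized sequential ranks are
\[
V_n=1-F(X_n),\qquad U_n=\frac{\#\{i<n:X_i>X_n\}+\xi_n}{n},
\]
where the $\xi_n$ are independent auxiliary variables, uniform on $(0,1)$. Almost surely $(dG/dF)(X_n)=\ell(V_n)$, where $\ell$ is a nonincreasing probability density on $(0,1)$. A \emph{rank rule} uses only $(U_n)$ and independent randomization. The joint $\bP$-law of such a rule and of $(V_n)$ does not depend on $F$.

\section{Reduction to boxes}\label{s:red}

Throughout, $\lambda=\log(1/q)$. For a measurable $g\ge0$ on $(0,1)^j$ let
\[
J_q(\tau,g)=\bE\big[p^\tau g(\uV_\tau^j);\ j\le\tau<\infty\big],
\qquad J_q^*(g)=\sup_\tau J_q(\tau,g).
\]
Bounding the stopped reward by its supremum, or by the sum of the rewards over all times, gives
\begin{equation}\label{triv}
J_q^*(g)\le\min\Big\{\sup g,\ \frac1q\int g\Big\},
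\qquad\text{in particular}\quad J^*_q(\chi_y)\le e^{-(|y|-\lambda)^+}.
\end{equation}

\begin{lemma}\label{l:pay}
Let $\ell^{\otimes j}(v)=\ell(v_1)\cdots\ell(v_j)$, and regard $1$ as a function of one variable. For every rule,
\begin{equation}\label{pay}
W_m(\tau)=q\sum_{i=0}^{d-1}p^{i}J_q(\tau,1)+q\sum_{j=1}^{k}p^{-j}J_q(\tau,\ell^{\otimes j}).
\end{equation}
\end{lemma}

\begin{proof}
For $i\ge0$ we have $\bP_m(\tau=n,\theta=n+i+1)=qp^{n+i}\bP(\tau=n)$. For $1\le j\le n$ a change of measure gives
\[
\bP_m(\tau=n,\theta=n-j+1)=qp^{n-j}\,\bE[\ell^{\otimes j}(\uV_n^j);\tau=n].
\]
Sum over $n$, over $i<d$ and over $j\le k$.
\end{proof}

\begin{lemma}\label{l:red}
Fix $F$ and $q$. Suppose that $J_q(\tau,g_y)\ge rJ_q^*(g_y)$ for all $1\le j\le k$ and $y\in[0,\infty)^j$. Then $W_m(\tau)\ge rW_m^*$ for every specification $m=(F,G,q)$.
\end{lemma}

\begin{proof}
Since $\ell$ is nonincreasing, $\ell=\int\chi_y\,\nu(dy)$ almost everywhere for a $\sigma$-finite measure $\nu$ on $[0,\infty)$. Hence $\ell^{\otimes j}=\frac1{j!}\int g_y\,\nu^{\otimes j}(dy)$. Also $1=g_0$. By Tonelli's theorem, each term of \eqref{pay} is at least $r$ times the same term for any other rule.
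\end{proof}

\section{Construction of the estimator}\label{s:con}

In this section $d\ge1$ and $q_0\to0$. Two cases are treated together, and a rate is called \emph{admissible} if it is allowed in the case at hand:
\[
\text{Case 1:}\quad q=q_0,\quad D=d;
\qquad\qquad
\text{Case 2:}\quad q_0\le q\le\tfrac12,\quad D=d+1 .
\]
Put
\[
L=\log(1/q_0),\qquad w=\sqrt L,\qquad \delta=\Big(\frac{D\log L}{L}\Big)^D .
\]
A pair $(y,q)$, with $q$ admissible, is \emph{regular} if $y$ has exactly $k$ coordinates and
\[
\big||y|-\lambda\big|\le w,\qquad y_i\ge3w,\qquad |y_i-y_{i'}|\ge3w\quad(i\ne i').
\]
One rule will serve the regular pairs, and it determines the constant. A second rule will serve all other pairs.

\subsection{The product rule}

Fix $0<\eps<1/(3k+2)$. The terms $o(1)$ in this section may depend on $\eps$. Let $I$ be the set of integers in $[\eps/(eq_0),\eps/q_0]$ in Case 1, and in $[k,1/q_0]$ in Case 2. Define
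\[
\rho=\frac{(1-\eps)D!}{\eps^2L^D},\qquad
\varphi_n(u)=\eps^2\,\one\{n\in I,\ n\,u_1\cdots u_k\le\rho\}.
\]
By \eqref{H}, in both cases,
\[
\sum_n\int\varphi_n\sim\eps^2\rho\sum_{n\in I}\frac{\log^d(n/\rho)}{d!\,n}\sim\eps^2\rho\,\frac{L^D}{D!}=1-\eps .
\]
So for large $L$, Lemma~\ref{l:bud} of the Appendix turns $(\varphi_n)$ into a rank rule $\tau^{\rm P}$. This rule stops with a prescribed probability whenever $n\in I$ and $U_{n-d}\cdots U_n\le\rho/n$.

\begin{lemma}\label{l:prod}
Uniformly over regular pairs,
\[
J_q(\tau^{\rm P},g_y)\ge\big(1-(3k+2)\eps-o(1)\big)\,k!\,\delta\,J_q^*(g_y).
\]
\end{lemma}

\begin{proof}
Let $A=e^{-|y|}$ and $\kappa=\min\{1,k!A/q\}$. Two different permutations of the box intersect in volume at most $Ae^{-3w}\le qe^{-2w}$. Moreover $g_y\le1+\sum_{\sigma\ne\sigma'}\chi_{\sigma y}\chi_{\sigma'y}$. Applying \eqref{triv} to these terms, and also to $g_y$ itself, we get
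\begin{equation}\label{orac}
J_q^*(g_y)\le(1+o(1))\kappa .
\end{equation}

Put $B_0=\eps^kq/k!$ and $I'=\{n\in I:\rho/B_0\le n\le\eps/q\}$. As $k\ge2$, regularity gives $y_i\le|y|-3w\le\lambda-2w$. So for large $L$ and $n\in I'$,
\[
ne^{-y_i}\ge\rho e^{2w}\ge k/\eps .
\]
Let $Q=\prod_i(0,\eps e^{-y_i}]$. Lemma~\ref{l:rank}(b) and Markov's inequality show that
\[
\bP\big(\chi_y(\uV_n^k)=1\mid U_1,\ldots,U_n\big)\ge1-2k\eps\qquad\text{on }\{\uU_n^k\in Q\}.
\]

The box $Q$ has volume $B=\eps^kA$, and $\kappa=\min\{1,B/B_0\}$. By scaling, the part of $Q$ where $u_1\cdots u_k\le t$ has volume $BH(t/B)$. This volume is nondecreasing in $B$, whereas $H(t/B)$ is nonincreasing in $B$. Hence, for $t\le B_0$,
\[
BH(t/B)\ge\kappa B_0H(t/B_0)\ge\kappa\,t\,\frac{\log^d(B_0/t)}{d!}.
\]
Take $t=\rho/n$. Since $p^n\ge1-\eps$ on $I'$, Lemma~\ref{l:bud} yields
\begin{equation}\label{gain}
J_q(\tau^{\rm P},\chi_y)\ge(1-\eps)^{k+1}(1-2k\eps)\,\kappa\,\eps^2\rho
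\sum_{n\in I'}\frac{\log^d(nB_0/\rho)}{d!\,n}.
\end{equation}

At $n=\eps/q$ the logarithm does not depend on $q$ and is asymptotic to $D\log L$. In Case 1 we have $I'=I$ for large $L$, the logarithm varies by at most $1$ on $I$, and $\sum_{I}1/n\to1$. In Case 2 the set $I'$ consists of all integers in $[\rho/B_0,\eps/q]$, because $\rho/B_0\ge\rho e^{2w}\to\infty$, and we compare the sum with an integral. In both cases the sum in \eqref{gain} equals $(1+o(1))(D\log L)^D/D!$. Therefore
\[
J_q(\tau^{\rm P},\chi_y)\ge\big(1-(3k+2)\eps-o(1)\big)\kappa\delta .
\]
The same holds for each permutation of $y$. Add these $k!$ bounds and use \eqref{orac}.
\end{proof}

\subsection{The grid rule}

For $1\le j\le k$ let $\cX_j$ be the set of $x\in\N_0^j$ with $L-k\le|x|\le L$ in Case 1, and with $|x|\le L$ in Case 2. Let $\cX'$ consist of $\cX_1\cup\dots\cup\cX_d$ and of those $x\in\cX_k$ that have a coordinate at most $5w$, or two coordinates within $5w$ of each other. Counting lattice points gives
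\begin{equation}\label{count}
\#\cX_k\le CL^D,\qquad \#\cX'\le CwL^{D-1}.
\end{equation}
The rule $\tau^{\rm G}$ selects $\cX_k$ or $\cX'$ by a fair coin and draws $x$ uniformly from the selected set. It then follows the box rule $\tau_x$ of Lemma~\ref{l:box}.

\begin{lemma}\label{l:grid}
Let $L$ be large, $q$ admissible, $j\le k$ and $y\in[0,\infty)^j$. If $(y,q)$ is not regular, then
\[
J_q(\tau^{\rm G},g_y)\ge cL^{1/2-D}J_q^*(g_y).
\]
\end{lemma}

\begin{proof}
Call $z\in[0,\infty)^j$ \emph{matched} if $|z|=\lambda$ and either $z\le y$ or $z\ge y$. Then $x=\lfloor z\rfloor$ lies in $\cX_j$ and satisfies $|x|\le\lambda$ and $\sum_i(y_i-x_i)^+\le(|y|-\lambda)^++k$. By Lemma~\ref{l:box} and \eqref{triv},
\[
J_q(\tau_x,g_y)\ge J_q(\tau_x,\chi_y)\ge cJ_q^*(g_y).
\]
It remains to show that the integer part of a matched vector is drawn with probability at least $cL^{1/2-D}$.

The vector $z=\lambda y/|y|$ is matched; for $y=0$ take $z=(\lambda,0,\ldots,0)$. Suppose that $j<k$, or that $z$ has a coordinate at most $4w$, or two coordinates within $4w$. Then $\lfloor z\rfloor\in\cX'$, and \eqref{count} gives the claim.

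Otherwise $||y|-\lambda|>w$, since $\sum_i|y_i-z_i|=||y|-\lambda|$ and the pair is not regular. Let $t$ range over $\{0,\ldots,\lfloor w/k\rfloor\}^d$. If $|y|<\lambda-w$, the vectors
\[
y+(t_1,\ldots,t_d,\ \lambda-|y|-|t|)
\]
are matched. If $|y|>\lambda+w$, put $y'=(\lambda+w)y/|y|$. Then $z\le y'\le y$, so all coordinates of $y'$ exceed $4w$, and the vectors
\[
y'-(t_1,\ldots,t_d,\ w-|t|)
\]
are matched. Either family has at least $(w/k)^d\ge cw$ distinct integer parts in $\cX_k$. Apply \eqref{count} again.
\end{proof}

Our estimator $\tau^*$ follows $\tau^{\rm P}$ with probability $1-\eps$ and $\tau^{\rm G}$ with probability $\eps$.

\section{Solution}\label{s:sol}

\subsection{Detection with a positive tolerance}

We keep the notation of Section~\ref{s:con} and first construct the unfavourable specifications. Put $s=\sqrt{\log L}$ and $M=\lfloor L-s\rfloor$. Let $\Delta$ be the set of $y\in\N_0^k$ with $|y|=M$ in Case 1, and with $|y|\le M$ in Case 2. Then $\#\Delta=\binom{M+D}{D}\ge M^D/D!$. Let $\Delta'$ consist of those $y\in\Delta$ for which
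\begin{equation}\label{gen}
\big|\alpha\cdot y-|y|\big|\ge w\qquad\text{for all }\alpha\in\N_0^k\text{ with }|\alpha|\le k,\ \alpha\ne(1,\ldots,1).
\end{equation}
Condition \eqref{gen} implies $y_i\ge w$ for all $i$. For $y\in\Delta$ put $q_y=q_0e^{M-|y|}\in[q_0,e^{-s}]$, and for $y\in\Delta'$ put
\[
\ell_y(v)=1-\sum_{i=1}^ke^{-y_i/2}+\sum_{i=1}^ke^{y_i/2}\,\one\{v\le e^{-y_i}\}.
\]
For large $L$ the rate $q_y$ is admissible, and $\ell_y$ is a bounded, positive, nonincreasing density. Let $m_y$ be the specification with uniform $F$, post-change density $\ell_y(1-x)$ and rate $q_y$.

\begin{lemma}\label{l:hard}
We have $\#\Delta'/\#\Delta\to1$. Moreover, uniformly in $y\in\Delta'$ and in the rule $\tau$,
\[
\frac{W_{m_y}(\tau)}{W^*_{m_y}}\le(1+o(1))\,J_{q_y}(\tau,g_y)+o(\delta).
\]
\end{lemma}

\begin{proof}
For $\alpha=0$, condition \eqref{gen} removes only the points with $|y|<w$, a vanishing fraction. Every other $\alpha$ in \eqref{gen} has two unequal coordinates $\alpha_i\ne\alpha_{i'}$. The set $\Delta$ is covered by $O(M^{D-1})$ lines along which $y_i$ increases and $y_{i'}$ decreases by one at each step. On such a line $\alpha\cdot y-|y|$ changes by a fixed nonzero integer per step. So at most $2w+1$ points of the line are removed, and the first assertion follows.

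Fix $y\in\Delta'$ and write $q=q_y$. Then $s':=\lambda-|y|=L-M$ lies in $[s,s+1)$. Expand the products $\ell_y^{\otimes j}$ in \eqref{pay}. Each term is $e^{|z|/2}\chi_z$ times a factor in $(0,1]$, where $z\in\{0,y_1,\ldots,y_k\}^j$. If $y_i$ occurs $\alpha_i$ times in $z$, then $|z|=\alpha\cdot y$. The terms with $\alpha=(1,\ldots,1)$ occur only for $j=k$, and their sum is $e^{|y|/2}g_y$. For every other term, including the constant $1$, \eqref{triv} and \eqref{gen} give
\[
e^{|z|/2}J_q^*(\chi_z)\le e^{\lambda/2-||z|-\lambda|/2}\le e^{|y|/2+s'-w/2}.
\]
Consequently
\begin{equation}\label{iso}
W_{m_y}(\tau)=qp^{-k}e^{|y|/2}\big(J_q(\tau,g_y)+\eta(\tau)\big),
\qquad 0\le\eta(\tau)\le Ce^{s-w/2}=o(\delta).
\end{equation}
Let $A=e^{-|y|}=qe^{s'}$. Stopping at the first multiple $n$ of $k$ with $\chi_y(\uV_n^k)=1$ shows that
\begin{equation}\label{block}
J_q^*(g_y)\ge\frac{p^kA}{1-p^k(1-A)}\ge\frac{p^kA}{kq+A}=1-o(1).
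\end{equation}
Together with \eqref{iso} this proves the second assertion.
\end{proof}

\begin{theorem}\label{t:main}
Fix $d\ge1$ and let $L=\log(1/q_0)$. For independent observations with nondecreasing likelihood ratio, as $q_0\to0$,
\begin{align*}
\Eff(\cM(q_0))&\sim\Eff(\cM_0(q_0))\sim(d+1)!\Big(\frac{d\log L}{L}\Big)^{d},\\
\Eff(\cM^+(q_0))&\sim\Eff(\cM_0^+(q_0))\sim(d+1)!\Big(\frac{(d+1)\log L}{L}\Big)^{d+1}.
\end{align*}
These values are attained asymptotically by rank rules.
\end{theorem}

\begin{proof}
In both cases the claimed value is $k!\delta$. For fixed $\eps$ and large $L$ we have $\eps cL^{1/2-D}\ge k!\delta$. Lemmata~\ref{l:red}, \ref{l:prod} and \ref{l:grid} therefore give
\[
W_m(\tau^*)\ge\big(1-(3k+3)\eps-o(1)\big)\,k!\,\delta\,W_m^*
\]
for all specifications with an admissible rate. Since $\eps$ is arbitrary, the lower bound follows.

For the upper bound it is enough to take $F$ uniform. The measure $\bP$ is then common to all $m_y$. Let $\tau$ be any rule. The set $\Delta$ and the rates $q_y$ are invariant under permutations of coordinates, so Lemma~\ref{l:hard} gives
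\begin{equation}\label{avg}
\frac1{\#\Delta'}\sum_{y\in\Delta'}\frac{W_{m_y}(\tau)}{W_{m_y}^*}
\le(1+o(1))\,k!\,\bE[Z_\tau;\,k\le\tau<\infty]+o(\delta),
\end{equation}
where
\[
Z_n=\frac1{\#\Delta}\sum_{y\in\Delta}(1-q_y)^n\chi_y(\uV_n^k).
\]

The points $y$ with $nq_y>e^s$ contribute at most $\exp(-e^s)=o(\delta)$ to $Z_n$. Other points exist only if $n\le N:=e^{L+s}$. They satisfy $|y|\ge t_n+k$, where
\[
t_n=M-k\quad\text{in Case 1},\qquad t_n=\log n-2s-1-k\quad\text{in Case 2}.
\]
Let $Y=(-\log V_{n-d},\ldots,-\log V_n)$ and $\Gamma_n=|Y|$. If such a point has $\chi_y(\uV_n^k)=1$, then $\lfloor Y\rfloor-y$ is a vector in $\N_0^k$ with sum at most $\Gamma_n-t_n-k$. In Case 1 this sum is the same for all $y$. In either case there are at most $((\Gamma_n-t_n)^+)^D/D!$ such vectors. Hence
\begin{equation}\label{Z}
Z_n\le\exp(-e^s)+\one\{n\le N\}\,M^{-D}\big((\Gamma_n-t_n)^+\big)^D .
\end{equation}

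Put $h=D\log L+3s$. The variable $\Gamma_n$ has density $u^de^{-u}/d!$ on $(0,\infty)$, and $t_n\le L$ for $n\le N$. Thus
\[
\bE\big[(\Gamma_n-t_n)^D;\,\Gamma_n-t_n>h\big]
\le e^{-t_n}\int_h^\infty u^D(L+u)^de^{-u}\,du\le CL^dh^De^{-t_n-h}.
\]
In both cases $\sum_{n\le N}e^{-t_n}\le Ce^{2s}L^{D-d}$, so these expectations add up to at most $Ce^{-s}h^D$. Now split according to whether $\Gamma_\tau-t_\tau\le h$. From \eqref{Z} we obtain, uniformly in $\tau$,
\[
\bE[Z_\tau;\,k\le\tau<\infty]\le\exp(-e^s)+(1+Ce^{-s})(h/M)^D=(1+o(1))\delta .
\]
So the average in \eqref{avg}, and with it the smallest ratio, is at most $(1+o(1))k!\delta$.
\end{proof}

The theorem also measures the value of information in the Bayesian model of \cite{SS}, for independent observations and $\pi_{ij}=q_{ij}$ in the notation of that paper.

\begin{corollary}
Fix $d\geq1$ and let $\cM$ be one of the four classes of Theorem~\ref{t:main}. As $q_0\to0$,
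\[
\inf_b\ \frac{\sup_\tau\sum_mb_mW_m(\tau)}{\sum_mb_mW_m^*}\sim\Eff(\cM),
\]
where $b$ runs over the finitely supported priors on $\cM$. The infimum is attained asymptotically with a uniform pre-change law and bounded, positive post-change densities.
\end{corollary}

\begin{proof}
Each quotient is at least $\Eff(\cM)$. Conversely, give $m_y$, $y\in\Delta'$, a weight proportional to $1/W^*_{m_y}$. The quotient then equals the supremum over $\tau$ of the left side of \eqref{avg}.
\end{proof}

\subsection{Exact detection}

For $d=0$ no asymptotics are needed. Put
\[
T_n=\sum_{i\ge n}\frac{p^i}{i},\qquad S_n=nT_n\quad(n\ge1),\qquad S_0=1 .
\]
Then $S_n\to0$ and $S_n-S_{n-1}=T_n-p^{n-1}$. Let $r$ maximize $S_n$. Since $T_n/p^{n-1}$ is decreasing,
\begin{equation}\label{r}
T_n\ge p^{n-1}\quad(1\le n\le r),\qquad T_n\le p^{n-1}\quad(n>r).
\end{equation}
The upper bound in part (a) below combines an invariance idea used by Samuels \cite{Sam} with the linear programming view of secretary problems \cite{BJS}. The factor $2-q=1+p$ in part (b) is also the factor in Boshuizen's discounted prophet inequality; see \cite[Section 7]{KP}. We include (b) for comparison.

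\begin{theorem}\label{t:zero}
Let $d=0$ and $q\in(0,1)$.
\begin{enumerate}
\item[(a)] $\Eff(\cM(q))=qS_r$. A minimax rule is $\tau=\inf\{n>r:X_n=\max_{i\le n}X_i\}$. As $q\to0$,
\[
qS_r\to\max_{x>0}\ x\int_x^\infty\frac{e^{-t}}{t}\,dt=0.281\ldots
\]
\item[(b)] $\Eff(\cM_0(q))=1/(2-q)$. A minimax rule is $\inf\{n:V_n\le q\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $a=e^{-y}$. For the reward $\chi_y$ it is optimal to stop at the first $V_n\le a$. So $J_q^*(\chi_y)=pa/(q+pa)$.

\emph{Lower bound in (a).} By Lemma~\ref{l:red} we must show $J_q(\tau,\chi_y)\ge qS_rJ_q^*(\chi_y)$. For $r=0$ this is clear, since $J_q(\tau,\chi_y)=pa$. Let $r\ge1$. For $n>r$ the event $\{\tau=n\}$ has probability $r/(n(n-1))$ and is independent of $\min_{i\le n}V_i$. Also $1-(1-a)^n\ge na/(1+(n-1)a)$. Hence
\[
J_q(\tau,\chi_y)=\sum_{n>r}p^n\frac{r\,(1-(1-a)^n)}{n(n-1)}
\ge pa\sum_{i\ge r}\frac{rp^i}{i}\,\frac1{1+ia}\ge\frac{paS_r}{1+\mu a}.
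\]
The last step is Jensen's inequality for the weights $rp^i/(iS_r)$, whose mean is $\mu=p^r/(qT_r)$. By \eqref{r} we have $\mu\le p/q$, which gives the bound.

\emph{Upper bound in (a).} Fix $a\in(0,1)$ and $\beta=1-a$. For each integer $i$ let $F_i(x)=\beta^{i-x}$ for $x\le i$, and let $G_i$ be $F_i$ conditioned on $(i-1,i]$. Let $\bP_i$ be the corresponding measure without disorder. For an arbitrary rule $\tau$ put
\[
\psi_n(i)=a^{-1}\bP_i(\tau=n,\ X_n>i-1).
\]
Its ratio $W_m(\tau)/W_m^*$ at $m=(F_i,G_i,q)$ is $(q+pa)\sum_np^{n-1}\psi_n(i)$. Clearly $\psi_n(i)\le\bP_i(\tau\ge n)\le 1$. Conditioning $F_i$ on $(-\infty,i-l]$ gives $F_{i-l}$, so
\[
\bP_i(\tau=n)\ge\sum_{l\ge0}\bP_i\Big(\tau=n,\ \max_{j\le n}X_j\le i-l,\ X_n>i-l-1\Big)
=a\sum_{l\ge0}\beta^{nl}\psi_n(i-l).
\]
Choose a subsequence along which $N^{-1}\sum_{i=1}^N\psi_n(i)$ converges for each $n$, and call the limit $\bar\psi_n$. A fixed shift of $i$ does not change these limits. Since $a/(1-\beta^j)\ge1/j$, we obtain
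\[
\bar\psi_n+\sum_{j<n}\frac{\bar\psi_j}{j}\le1,\qquad n\ge1 .
\]
Multiply the $n$th inequality by $S_{n-1}-S_n\ge0$ and sum over $n>r$. The right sides add up to $S_r$. For $j>r$ the coefficient of $\bar\psi_j$ is $S_{j-1}-S_j+S_j/j=p^{j-1}$. For $j\le r$ it is $S_r/j\ge T_j\ge p^{j-1}$. Hence $\sum_jp^{j-1}\bar\psi_j\le S_r$, and the infimum of the ratio over $i$ is at most $(q+pa)S_r$. Let $a\to0$.

For the limit put $\gamma=-\log p$. Then $0\le T_n-\int_{\gamma n}^\infty e^{-t}t^{-1}dt\le1/n$, and $q/\gamma\to1$ as $q\to0$.

\emph{Part (b).} The stated rule has $J_q(\tau,\chi_y)=p\min(a,q)/(q(1+p))$. Since $q+pa\ge\max(a,q)$, this is at least $J_q^*(\chi_y)/(1+p)$, and Lemma~\ref{l:red} applies. Conversely, for any rule put $u=J_q(\tau,1)$, and take $\ell=\chi_y/a$. As $a\to1$ the ratio tends to $u/p$. Also
\[
J_q(\tau,\chi_y)\le a\sum_np^n\bP(\tau\ge n)=ap(1-u)/q,
\]
so as $a\to0$ the upper limit of the ratio is at most $1-u$. Finally $\min\{u/p,1-u\}\le1/(1+p)$.
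\end{proof}

\subsection{Markov observations}

In \cite{SS} the law of an observation may depend on the preceding one. Fix $X_0$. Given $\theta$ and the past, let $X_n$ have law $F_{X_{n-1}}$ for $n<\theta$ and law $G_{X_{n-1}}$ for $n\ge\theta$. Each $F_x$ is continuous. Let $\mathcal K_F(q)$ be the class in which the kernel $F$ and the rate $q$ are given, while $G$ is any kernel with $G_x\ll F_x$ and $dG_x/dF_x$ nondecreasing for each $x$. Efficiency is defined as before.

\begin{theorem}\label{t:markov}
Let $d\ge0$, $q\le1/9$ and $L=\log(1/q)$. For every kernel $F$ as above,
\[
\Eff(\mathcal K_F(q))\ge c\sqrt q\,L^{-(d+1)/2}.
\]
If every $F_x$ is uniform on $(0,1)$, then $\Eff(\mathcal K_F(q))\le C\sqrt q$.
\end{theorem}

\begin{proof}
Under $\bP$ the variables $V_n=1-F_{X_{n-1}}(X_n)$ are independent and uniform. The likelihood ratio of the $n$th step is a nonincreasing density evaluated at $V_n$, so it is at most $1/V_n$. Let $\Lambda_{n,j}$ be the product of these ratios over steps $n-j+1,\ldots,n$. The change of measure in Lemma~\ref{l:pay} holds with $\Lambda_{n,j}$ in place of $\ell^{\otimes j}(\uV_n^j)$.

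\emph{Lower bound.} Put $t=\sqrt q\,L^{-k/2}$. Call $n$ a \emph{signal} if the product of the last $\min(k,n)$ values $V_i$ is at most $t$. Let $E$ be the event that there is a signal in $[\theta,\theta+d]$. If $n$ is not a signal, then $\Lambda_{n,j}\le1/t$ for $j\le\min(k,n)$. Hence
\[
W_m^*\le\bP_m(E)+dq+kq/t .
\]
Let $N=\lceil L/q\rceil$, so that $\bP_m(\theta>N)\le q$. Under $\bP$ the number of signals up to $N$ has mean at most $NH(t)\le C_1/t$, where $C_1\ge1$ depends only on $d$. Its variance is at most $2kC_1/t$, since signals at distance $k$ or more are independent. Put $K=\lceil2C_1/t\rceil$. By Chebyshev's inequality, the $\bP_m$-probability that $K$ or more signals precede $\theta$ is at most $q+2kt\le Cq/t$.

Let $\tau_1$ stop at the signal whose ordinal number is drawn uniformly from $\{1,\ldots,K\}$, and let $\tau_2=1$. Then $KW_m(\tau_1)\ge\bP_m(E)-Cq/t$ and $W_m(\tau_2)\ge q$. It follows that
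\[
W_m^*\le\frac Ct\big(W_m(\tau_1)+W_m(\tau_2)\big).
\]
A fair mixture of $\tau_1$ and $\tau_2$ gives the bound.

\emph{Upper bound.} Now $V_n=1-X_n$, and we use this formula also for $n=0$. Let $R=\lceil q^{-1/2}\rceil\ge3$ and $E_i=((i-1)/R,i/R]$. Consider the indices $i\in\{2,\ldots,R\}$ with $V_0\notin E_i$; there are at least $R-2$ of them. In the $i$th specification the likelihood ratio of step $n$ is $R\,\one\{V_n\in E_1\}$ if $V_{n-1}\in E_i$, and is $1$ otherwise.

An observer who knows $i$ can stop at the first even $n$ with $V_{n-1}\in E_i$ and $V_n\in E_1$. Counting only the event $\{\tau=\theta\}$ and computing as in \eqref{block}, we get
\[
W_i^*\ge qR\,\frac{pR^{-2}}{2q+R^{-2}}\ge c\sqrt q .
\]
Now take any rule. In the $i$th specification each $V_n$ falls in $E_i$ with conditional probability at most $1/R$, both before and after the change. So the probability that two of $V_{\theta-1},\ldots,V_{\theta+d-1}$ lie in $E_i$ is at most $k^2/R^2\le k^2q$. If at most one of $V_{n-j},\ldots,V_{n-1}$ lies in $E_i$, then
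\[
\Lambda_{n,j}\le1+R\sum_{l=n-j}^{n-1}\one\{V_l\in E_i\}.
\]
For $j\le k$ the average of the right side over $i$ is at most $1+3k$. By the change of measure, the average of $W_i(\tau)$ is at most $k^2q+dq+k(1+3k)q$. Thus $W_i(\tau)/W_i^*\le C\sqrt q$ for some $i$.
\end{proof}

The two bounds in Theorem~\ref{t:markov} differ by a power of $L$, and we do not determine the exact logarithmic factor.

\appendix
\section{Lemmata}

Part (a) of the first lemma is the classical independence of sequential ranks; see \cite{Vov} for the randomized form.

\begin{lemma}\label{l:rank}
Let $1\le j\le k\le n$ and $n-j<i\le n$. Under $\bP$:
\begin{enumerate}
\item[(a)] $U_1,U_2,\ldots$ are independent and uniform, and $(U_1,\ldots,U_{n-j})$ is independent of $(\uU_n^j,\uV_n^j)$;
\item[(b)] $\bE[V_i\mid U_1,\ldots,U_n]\le U_i+k/n$;
\item[(c)] $\bE[U_i\mid\uV_n^j]\le V_i+k^2/n$.
\end{enumerate}
\end{lemma}

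\begin{proof}
The relative order of an i.i.d.\ continuous sample is a uniform permutation, independent of the order statistics. It is in bijection with the vector of sequential ranks. This gives the first claim in (a). The second follows because $(\uU_n^j,\uV_n^j)$ depends on the first $n-j$ observations only through their order statistics, and does not involve $\xi_1,\ldots,\xi_{n-j}$.

The conditional expectation in (b) is the rank of $V_i$ among $V_1,\ldots,V_n$, divided by $n+1$. That rank is at most $iU_i+1+(n-i)\le nU_i+k$.

For (c), note that $iU_i\le j+\#\{l\le n-j:V_l<V_i\}$. The right side has conditional mean at most $k+iV_i$, and $i\ge n-k+1\ge n/k$.
\end{proof}

The next construction divides the stopping probability by the probability of survival. This device is familiar from online allocation \cite{Ala}. The cap $\eps^2$ takes care of overlapping windows.

\begin{lemma}\label{l:bud}
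Let $1\le j\le k$ and $0<\eps\le1/2$. Let $\varphi_n:(0,1)^j\to[0,\eps^2]$, $n\ge k$, be measurable, with $\sum_n\int\varphi_n\le1$. There is a rank rule $\tau$ such that for every $q$ and every measurable $g\ge0$ on $(0,1)^j$,
\[
J_q(\tau,g)\ge(1-\eps)^k\sum_{n\ge k}p^n\,\bE\big[\varphi_n(\uU_n^j)\,g(\uV_n^j)\big].
\]
\end{lemma}

\begin{proof}
Let $\zeta_n$ be further independent uniform variables. Define $\tau$ recursively as the first $n\ge k$ with
\begin{equation}\label{coin}
\zeta_n\le\frac{(1-\eps)\,\varphi_n(\uU_n^j)}{\bP(\tau>n-j)} .
\end{equation}
By Lemma~\ref{l:rank}(a), the event $\{\tau>n-j\}$ is independent of $(\uU_n^j,\uV_n^j,\zeta_{n-j+1},\ldots,\zeta_n)$. So $\bP(\tau=n)\le(1-\eps)\int\varphi_n$. By induction $\bP(\tau>n)\ge\eps$ for all $n$. Thus the rule is well defined, and the right side of \eqref{coin} never exceeds $\eps$.

It follows that $\tau=n$ whenever $\tau>n-j$, the variables $\zeta_{n-j+1},\ldots,\zeta_{n-1}$ exceed $\eps$, and \eqref{coin} holds. By independence,
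\[
\bE[g(\uV_n^j);\tau=n]\ge(1-\eps)^j\,\bE[\varphi_n(\uU_n^j)g(\uV_n^j)].
\]
Multiply by $p^n$ and sum.
\end{proof}

\begin{lemma}\label{l:box}
For $1\le j\le k$ and $x\in[0,\infty)^j$ there is a rank rule $\tau_x$ such that
\[
J_q(\tau_x,\chi_y)\ge c\exp\Big(-\sum_i(y_i-x_i)^+\Big)
\]
for all $y\in[0,\infty)^j$ and all $q\le\min\{1/2,e^{-|x|}\}$.
\end{lemma}

\begin{proof}
Put $N=k\lceil e^{|x|}\rceil\le2ke^{|x|}$, $b_i=4k^2e^{-x_i}$ and $c_1=1/(2k(4k^2)^k)$. The functions
\[
\varphi_n(u)=c_1\one\{N\le n<2N,\ u\le b\}
\]
satisfy the assumptions of Lemma~\ref{l:bud} with $\eps=1/2$. Let $\tau_x$ be the resulting rule.

Let $N\le n<2N$, and consider the event that the $i$th coordinate of $\uV_n^j$ is at most $e^{-\max(x_i,y_i)}$ for each $i$. On this event, by Lemma~\ref{l:rank}(c), the $i$th coordinate of $\uU_n^j$ has conditional mean at most $(1+k)e^{-x_i}\le b_i/(2k)$. Markov's inequality and a union bound give
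\[
\bP\big(\uU_n^j\le b,\ \chi_y(\uV_n^j)=1\big)\ge\tfrac12\,e^{-|x|}\exp\Big(-\sum_i(y_i-x_i)^+\Big).
\]
Since $q\le1/2$ and $nq\le4k$, we have $p^n\ge4^{-nq}\ge4^{-4k}$. Summing over the $N\ge e^{|x|}$ values of $n$ completes the proof.
\end{proof}

\end{document}
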